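# Amortized Sampling from Gaussian Convolutions: The Optimal Trade-off between Training and Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the cost of sampling a multimodal unnormalized density can be paid once, in a training phase, instead of once per particle. The targets are Gaussian convolutions of measures supported in a ball, up to an arbitrarily small fixed relative error. For every dimension and radius we find, up to polynomial factors, the optimal trade-off between the density evaluations used for training and those used per particle. It is Shannon's sphere-packing curve for the Gaussian channel. In particular, the cost per particle becomes polynomial when the logarithm of the training budget reaches the channel capacity. A sampler that clones Metropolis chains attains the whole curve in running time. A second sampler attains it at high accuracy, which gives the query complexity of $n$ independent samples for every $n$. The lower bounds hold for all adaptive algorithms. For exact convolutions evaluated with infinite precision, we prove lower bounds that match at a discrete set of points of the curve.

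## 1 Introduction

Sampling from an unnormalized density is a basic task in statistical physics and Bayesian inference. Applications need many particles, and the main expense is usually the evaluation of the density and its score.

For multimodal targets there are two ways to spend these evaluations. Training-free samplers estimate a velocity field or score by an inner Monte Carlo loop [1, 2, 3] and repeat this work for every particle. The stochastic interpolant sampler of Duan et al. [1], for example, uses about 480,000 score evaluations per particle on a planar Gaussian mixture. Neural samplers [4, 5] invest in training, in the hope that later particles become cheap. How much can training save, and how much training does a given saving require?

We study this question for the class used in [1, 3]: convolutions of $\mathcal N(0,\sigma^2I_d)$ with a measure supported in a ball of radius $R$. Put $r=R/\sigma$. The known guarantees concern a single draw. The log-Sobolev constant is $\sigma^2e^{O(r^2)}$ [6], and the analysis in [1] spends $e^{\Omega(r^2)}$ evaluations on each particle. The best bound we know is due to Vence-Nogueira [7], who showed that one draw from an $r$-Lipschitz tilt of a Gaussian has dimension-free query complexity $\Theta(re^{r^2/8})$. Such tilts include our class, so $n$ particles cost $O(nre^{r^2/8})$. Single draws from other non-log-concave classes are treated in [8, 9].

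Less is known about many draws. Adaptive rejection sampling amortizes its cost for Hölder densities in fixed dimension [10]. Koehler, Lee and Vuong [11] proved that a chain with $k$ slow eigenvalues mixes quickly when started from roughly $k$ stationary samples; see also [12]. These samples are assumed to be given, whereas here producing them is the problem.

In this work we find the optimal trade-off. For $d\ge r^4$, and up to polynomial factors in both costs, a training budget $Q\in[e^{r^2/8},e^{r^2/2}]$ and the best cost $c$ per particle satisfy

$$\sqrt{2\log Q}+\sqrt{2\log c}=r .$$

In general dimension this relation becomes Shannon's sphere-packing curve [13]. Channel capacity has appeared before in the different problem of learning a Gaussian mixture from samples [14].

### 1.1 Contributions

(i) We bound every eigenvalue of a Metropolis chain for the target mixed with a reference density. We deduce that cloning this chain, without weights or selection, attains the trade-off curve in running time (Theorem 6.1).

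(ii) We construct a sampler with non-adaptive training that attains the curve in query complexity, with polylogarithmic dependence on the accuracy (Theorem 6.2).

(iii) We show that no algorithm does better when the target may differ from a Gaussian convolution by a small relative error (Theorem 6.3). This determines the cost of $n$ independent samples for all $n$, $d$ and $r$ (Corollary 6.4).

(iv) For exact convolutions and infinite precision we prove lower bounds along a family of tangents to the curve (Theorem 6.6). Between the points of tangency a gap remains in this model.

### 1.2 Organization

Section 2 fixes notation. Section 3 introduces the model, the curve and the geometric lemma behind both samplers. Sections 4 and 5 construct the samplers. Section 6 states the complexity bounds, and Section 7 concludes. Longer proofs are in the appendices.

## 2 Preliminaries

We rescale so that $\sigma=1$, and assume $d\ge2$ and $r\ge1$. Let $\gamma_y$ be the density of $\mathcal N(y,I_d)$, let $\varphi$ be the standard normal density on $\mathbb R$, and put $p_\mu=\int\gamma_y\,\mathrm d\mu(y)$. The vector $\Xi$ is standard Gaussian and $\omega$ is uniform on the unit sphere. We identify densities with measures and write $\nu(f)=\int f\,\mathrm d\nu$.

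**Notation.** We write $A\lesssim B$ if $A\le(d+r)^CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$.

Both samplers use the following local move. Let $K=1+2r/\sqrt{2\pi}$, so that $g(z)=K^{-1}\max_{|z'|\le r}\varphi(z-z')$ is a probability density. For a positive integrable function $w$, the kernel $L_w$ picks a uniform coordinate $i$ and forms $x'$ by replacing $x_i$ with $z\sim g$. It accepts with probability $\min\{1,w(x')g(x_i)/(w(x)g(z))\}$. As in the decomposition method for mixtures [15], its Dirichlet form controls the components.

**Lemma 2.1.** *Let $\mu$ be a probability measure on $B(0,r)$ and let $w\ge Zp_\mu$. Then for $f\in L^2(w)$,*

$$Z\int\operatorname{Var}_{\gamma_y}(f)\,\mathrm d\mu(y)\le dK\int f\,(I-L_w)f\,w\,\mathrm dx .$$

*From $x$, the proposal in any given coordinate is accepted with probability at least $Zp_\mu(x)/(Kw(x))$.*

*Proof.* We have $g\ge\varphi(\cdot-y_i)/K$ and $\gamma_y(x)\varphi(z-y_i)=\gamma_y(x')\varphi(x_i-y_i)$. Hence

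$$\min\{w(x)g(z),\,w(x')g(x_i)\}\ge\frac ZK\int\gamma_y(x)\varphi(z-y_i)\,\mathrm d\mu(y).$$

Integrating in $z$ gives the second claim. For the first, multiply by $(f(x)-f(x'))^2/(2d)$, integrate, sum over $i$, and apply the Efron–Stein inequality to each $\gamma_y$. ∎

**Lemma 2.2.** *If a probability density $\nu$ satisfies $\nu\le A\gamma_y$, then $\gamma_y(f^2)\le3A\operatorname{Var}_{\gamma_y}(f)+2\nu(f)^2$.*

*Proof.* Jensen's inequality gives $(\nu(f)-\gamma_y(f))^2\le A\operatorname{Var}_{\gamma_y}(f)$. Combine this with $\gamma_y(f^2)=\operatorname{Var}_{\gamma_y}(f)+\gamma_y(f)^2$ and $A\ge1$. ∎

## 3 Sampling with a Training Phase

**Assumption 1** (tolerance $\xi\in[0,1]$). The function $u\in C^1(\mathbb R^d)$ satisfies

$$Zp_\mu\le u\le(1+\xi)Zp_\mu$$

for an unknown $Z>0$ and an unknown probability measure $\mu$ on $B(0,r)$.

The target is $p=u/\bar Z$, where $\bar Z=\int u\in[Z,2Z]$. The case $\xi=0$ is Assumption 1 of [1], and bounded perturbations of mixtures are considered in [15]. A query at $x$ returns $u(x)$ and $\nabla u(x)$. Our samplers use only the values. One query locates $Z$ roughly:

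$$M_0:=(2\pi)^{d/2}u(0)\in[e^{-r^2/2}Z,\,2Z].\tag{3.1}$$

A **trained sampler** has two randomized phases. Training makes at most $Q$ queries and returns a state $S$. Generation uses $S$ and fresh randomness, makes at most $c-1$ queries, and returns a point with law $\hat p_S$. The output is thus charged one unit. The sampler has **accuracy** $\varepsilon$ if $\mathbb E\,\mathrm{TV}(\hat p_S,p)\le\varepsilon$ for every admissible $u$.

Similarly, $\mathrm{Cost}_\xi(n)$ denotes $n$ plus the least query budget with which an algorithm can, for every admissible $u$, return $n$ points whose joint law is within total variation distance $0.01$ of $p^{\otimes n}$.

Let $N_*=(1+r^2/d)^{d/2}\le e^{r^2/2}$. We define the **trade-off curve** $\mathsf Q$ on $(e^{-r^2/2},N_*]$ through a parameter $s\in(0,r]$:

$$n=e^{(s^2-r^2)/2}\Big(1+\frac{s^2}d\Big)^{d/2},\qquad\mathsf Q(n)=\Big(1-\frac{s^4}{r^2(d+s^2)}\Big)^{-d/2}.\tag{3.2}$$

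For $n\ge N_*$ put $\mathsf Q(n)=n$. We also write

$$\mathsf c(n)=\mathsf Q(n)/n,\qquad\rho=\sqrt{d+s^2},\qquad t=s^2/\rho .$$

**Lemma 3.1.** *The slope $\alpha=\mathrm d\log\mathsf Q/\mathrm d\log n$ increases from $0$ to $1$ as $s$ runs through $(0,r]$. Hence $\mathsf Q$ is nondecreasing, $\mathsf c$ is nonincreasing, and $1\le\mathsf c\le e^{r^2/2}$. If $d\ge r^2$ and $n\le N_*$, then*

$$\log\mathsf Q(n)=\frac12\Big(\frac r2+\frac{\log n}r\Big)^2+O(r^4/d).\tag{3.3}$$

**Example 3.2.** For $d=100$ and $r=10$ the curve takes the following approximate values.

| $n$ | $1$ | $10^4$ | $10^8$ | $N_*=2^{50}$ |
|---|---|---|---|---|
| $\mathsf Q(n)$ | $6.7\cdot10^4$ | $6.5\cdot10^6$ | $1.8\cdot10^9$ | $2^{50}$ |
| $\mathsf c(n)$ | $6.7\cdot10^4$ | $650$ | $18$ | $1$ |

**Remark 3.3** (Sphere packing). Put $A=r^2/d$ and $\cos\phi=t/r$. Then $G:=\rho/\sqrt d$ equals $\frac12(\sqrt A\cos\phi+\sqrt{A\cos^2\phi+4})$, and (3.2) reads

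$$\tfrac1d\log\mathsf Q=-\log\sin\phi,\qquad\tfrac1d\log\mathsf c=\tfrac A2-\tfrac{\sqrt A}2G\cos\phi-\log(G\sin\phi).$$

The second expression is Shannon's exponent $E_{\rm sp}(\mathsf R)$ at the rate $\mathsf R=-\log\sin\phi$ and signal-to-noise ratio $A$ [13]. It vanishes at the capacity $\frac12\log(1+A)=\frac1d\log N_*$, and is set to zero at larger rates.

Our **reference density** $q$ is the law of $\varrho\omega$, where $\varrho$ is independent of $\omega$ and uniform on $[1,\Lambda]$, with $\Lambda=\sqrt{d+r^2}+1$. The next lemma says that each component $\gamma_y$ puts mass about $1/\mathsf c(n)$ on a cell of reference measure at least about $1/\mathsf Q(n)$.

**Lemma 3.4** (Cells). *For $n\in[1,N_*]$ there are a finite family $\mathcal D$ of sets with $\log|\mathcal D|\lesssim1$ and a measurable map $B(0,r)\ni y\mapsto\Delta_y\in\mathcal D$, depending only on $d,r,n$, such that*

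$$\max_{\Delta\in\mathcal D}\frac1{q(\Delta)}\lesssim\mathsf Q(n),\qquad q(\,\cdot\mid\Delta_y)\lesssim\mathsf c(n)\,\gamma_y\quad\text{pointwise}.$$

Lemmas 3.1 and 3.4 are proved in Appendix A.

## 4 Cloning Sampler

### 4.1 Slow eigenvalues

Following [7], we mix the target with a reference. For $a\ge\bar Z$ put

$$w=u+aq,\qquad\pi=\frac w{\bar Z+a},\qquad P=\tfrac12I+\tfrac14L_w+\tfrac14I_w,$$

where $I_w$ is the independence Metropolis kernel for $w$ with proposal $q$. The kernel $P$ is $\pi$-reversible and positive semidefinite. It may have very slow modes, but only a few.

**Proposition 4.1.** *Let Assumption 1 hold and $a\ge\bar Z$. For every integer $n\ge1$, the spectral subspace of $I-P$ for $[0,\lambda_n)$ has dimension at most $n$, where $\lambda_n=(d+r)^{-C}/\mathsf c(n)$ and $C$ is absolute.*

*Proof.* Let $\mathcal E(f)=\int f(I-P)f\,w$. Lemma 2.1 and the bound $\min\{w(x)q(x'),w(x')q(x)\}\ge aq(x)q(x')$ give

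$$Z\int\operatorname{Var}_{\gamma_y}(f)\,\mathrm d\mu(y)+a\operatorname{Var}_q(f)\lesssim\mathcal E(f).\tag{4.1}$$

Take the cells for $\min\{n,N_*\}$ and consider the quadratic form

$$\mathcal T(f)=\int q(f\mid\Delta_y)^2\,\mathrm d\mu(y)$$

on $L^2(q)$. It has finite rank, and its trace is $\int q(\Delta_y)^{-1}\mathrm d\mu(y)\lesssim\mathsf Q(n)$. Its $n$-th largest eigenvalue is therefore $\lesssim\mathsf c(n)$.

Suppose that $q(f)=0$ and that $f$ is orthogonal in $L^2(q)$ to the first $n-1$ eigenfunctions of $\mathcal T$. These are $n$ continuous linear conditions on $L^2(\pi)$, and they imply $\mathcal T(f)\lesssim\mathsf c(n)\operatorname{Var}_q(f)$. By Lemmas 2.2 and 3.4, then (4.1) and $Z\le a$,

$$\int f^2w\lesssim a\operatorname{Var}_q(f)+\mathsf c(n)Z\int\operatorname{Var}_{\gamma_y}(f)\,\mathrm d\mu(y)+Z\mathcal T(f)\lesssim\mathsf c(n)\mathcal E(f).$$

So the spectral subspace meets a subspace of codimension at most $n$ only in zero. ∎

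### 4.2 Cloning

The next lemma is a version of data-based initialization [11] for approximate data. The incoming error is not amplified, so the output of one stage can serve as data for the next.

**Lemma 4.2.** *Let Assumption 1 hold, $a\ge\bar Z$, $\delta\in(0,\frac12]$ and $n\in\mathbb N$. Put $T_n=\lceil(d+r)^C\mathsf c(n)\log(1/\delta)\rceil$ with a large absolute constant $C$. If $X_1,\dots,X_N$ are i.i.d. with law $\nu$ and $N\ge n/\delta^2$, then*

$$\mathbb E\,\mathrm{TV}\Big(\frac1N\sum_{i=1}^NP^{T_n}(X_i,\cdot),\,\pi\Big)\le\mathrm{TV}(\nu,\pi)+4\delta .$$

The proof is in Appendix B. The algorithm runs few particles for a long time, and then doubles the population repeatedly while shortening the runs.

> **Algorithm 1: Cloning sampler** (parameters $n,\delta$)
>
> *Training.*
> 1. Find $a\in[\bar Z,4\bar Z]$ by the halving search in Appendix D.1.
> 2. Put $\nu_0=qP^{T_1}$ and $J=\lceil\log_2n\rceil$.
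> 3. For $j=1,\dots,J$, draw and store $\lceil2^j/\delta^2\rceil$ independent points from $\nu_{j-1}$. Let $\nu_j$ be the law obtained by picking one of them uniformly and running $T_{2^j}$ steps of $P$.
>
> *Generation.* Draw $X\sim\nu_J$ and return it with probability $u(X)/w(X)$. Otherwise repeat.

## 5 Envelope Sampler

Cloning pays $\varepsilon^{-2}$ for accuracy $\varepsilon$. This is too much when $n$ outputs must be jointly close to independent. We therefore learn an explicit proposal $h$ with which all slow eigenvalues disappear. It suffices that $h$ dominates $u$ on half of every cell.

### 5.1 Envelope estimation

Fix $n\in[1,N_*]$, take $\mathcal D$ from Lemma 3.4, and let $Q_0=\max_{\Delta\in\mathcal D}1/q(\Delta)$. The following lemma is in the spirit of weak regularity [16]. Its sample size is nearly linear in $Q_0$, however many cells the cover uses.

**Lemma 5.1** (Covering). *Let $U$ be measurable, $\eta,\beta\in(0,\frac12)$ and $L=\lceil\log_2(8Q_0/\eta)\rceil$. From the values of $1_U$ at $O(Q_0\eta^{-2}L^3\log(L|\mathcal D|/\beta))$ independent points with law $q$, one can compute a union $W$ of cells such that, with probability at least $1-\beta$,*

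$$q(W)\le4q(U)/\eta,\qquad q(U\setminus W\mid\Delta)\le\eta\quad\text{for all }\Delta\in\mathcal D .$$

The proof is in Appendix C.

**Proposition 5.2.** *Let Assumption 1 hold and $\varepsilon\in(0,\frac12]$. With $\lesssim\mathsf Q(n)\log(2/\varepsilon)$ non-adaptive queries one can compute $h\ge0$ such that, with probability at least $1-\varepsilon/2$,*

$$M_0\le\int h\lesssim\bar Z,\qquad q(u\le h\mid\Delta)\ge\tfrac12\quad\text{for all }\Delta\in\mathcal D.\tag{5.1}$$

*Proof.* Let $J=\lceil\log_2(8Q_0e^{r^2/2})\rceil\lesssim1$, $M_j=2^jM_0$ and $U_j=\{u>M_jq\}$. Apply Lemma 5.1 to $U_0,\dots,U_{J-1}$ with $\eta=1/(4J)$ and $\beta=\varepsilon/(2J)$. With the resulting sets $W_j$, put

$$h=q\Big(M_0+\sum_{j<J}M_{j+1}1_{W_j}\Big).$$

Since $q\sum_jM_{j+1}1_{U_j}\le4u$, we get $\int h\le M_0+64J\bar Z$. The set $\{u>h\}$ is contained in $U_J\cup\bigcup_{j<J}(U_j\setminus W_j)$. By (3.1), $q(U_J)\le\bar Z/M_J\le1/(4Q_0)$. Hence $q(u>h\mid\Delta)\le\frac14+J\eta=\frac12$. ∎

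### 5.2 Sampling via an artificial atom

As in [17], we add a state $\star$ to $\mathbb R^d$. Give it mass $a=\int h$ and consider the measure $u\,\mathrm dx+a\delta_\star$. From $\star$, the kernel $P_\star$ proposes $x\sim h/a$ and accepts with probability $\min\{1,u(x)/h(x)\}$. From $x$, it moves to $\star$ with probability $\min\{1,h(x)/u(x)\}$. Let $L_u$ fix $\star$, and define the reversible kernel

$$\widetilde P=\tfrac12I+\tfrac14L_u+\tfrac14P_\star .$$

**Proposition 5.3.** *If (5.1) holds, the spectral gap of $\widetilde P$ is $\gtrsim1/\mathsf c(n)$.*

*Proof.* Subtracting a constant, assume $f(\star)=0$. Let $\mathcal G=\{u\le h\}$. The density $\nu_y=q(\cdot\mid\Delta_y\cap\mathcal G)$ satisfies $\nu_y\lesssim\mathsf c(n)\gamma_y1_{\mathcal G}$. Lemma 2.2 and $\nu_y(f)^2\le\nu_y(f^2)$ give

$$\gamma_y(f^2)\lesssim\mathsf c(n)\big(\operatorname{Var}_{\gamma_y}(f)+\gamma_y(f^21_{\mathcal G})\big).$$

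Integrating against $Z\mu$ and using Lemma 2.1, we obtain

$$\int f^2u\lesssim\mathsf c(n)\Big(\int f(I-L_u)f\,u+\int f^2\min\{u,h\}\Big).$$

The bracket is four times the Dirichlet form of $\widetilde P$, and the left side dominates the variance in the same normalization. ∎

> **Algorithm 2: Envelope sampler** (parameters $n,T$)
>
> *Training.* Compute $h$ as in Proposition 5.2.
>
> *Generation.* Run $T$ steps of $\widetilde P$ from $\star$. Return the final state if it lies in $\mathbb R^d$. Otherwise repeat.

## 6 Non-Asymptotic Complexity Bounds

The theorems of this section are proved in Appendix D. In each of them $n$ is an integer in $[1,N_*]$.

### 6.1 Upper bounds

**Theorem 6.1** (Cloning sampler). *Let Assumption 1 hold and $\varepsilon\in(0,\frac12]$. With suitable parameters, Algorithm 1 has accuracy $\varepsilon$ and*

$$Q\lesssim\mathsf Q(n)\,\varepsilon^{-2}\log^3(2/\varepsilon),\qquad c\lesssim\mathsf c(n)\log^2(2/\varepsilon).$$

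*The same bounds hold for the running times of the two phases, with queries, elementary real operations and scalar random draws at unit cost.*

**Theorem 6.2** (Envelope sampler). *Let Assumption 1 hold and $\varepsilon\in(0,\frac12]$. With suitable parameters, Algorithm 2 has accuracy $\varepsilon$ and*

$$Q\lesssim\mathsf Q(n)\log(2/\varepsilon),\qquad c\lesssim\mathsf c(n)\log^2(2/\varepsilon).$$

Theorem 6.2 counts queries only, since the covers are found by exhaustive search.

### 6.2 Main results

**Theorem 6.3** (Optimality). *Let $\xi\in(0,1]$. Every trained sampler with accuracy $0.01$ under Assumption 1 satisfies*

$$Q+nc\gtrsim\xi\,\mathsf Q(n).$$

*Moreover, $\mathrm{Cost}_\xi(n)\gtrsim\xi\,\mathsf Q(n)$. Both bounds hold even for smooth $u$ and queries that return all derivatives.*

Thus either $Q\gtrsim\xi\,\mathsf Q(n)$ or $c\gtrsim\xi\,\mathsf c(n)$. For fixed $\xi$, no algorithm improves on both coordinates of $(\mathsf Q(n),\mathsf c(n))$ by more than a polynomial factor. This includes neural samplers of any size.

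**Corollary 6.4** (Independent samples). *For $\xi\in(0,1]$ and every integer $n\ge1$,*

$$\xi\,\mathsf Q(n)\lesssim\mathrm{Cost}_\xi(n)\lesssim\mathsf Q(n)\log^2(2n).$$

*Proof.* Train Algorithm 2 with parameter $\min\{n,\lfloor N_*\rfloor\}$ and accuracy $0.01/n$, and generate $n$ times. Note that $\mathsf c(\lfloor N_*\rfloor)\le2$. The lower bound is Theorem 6.3 for $n\le N_*$ and is trivial otherwise. ∎

**Corollary 6.5** (Capacity threshold). *Fix $A,\mathsf R>0$, let $r^2=Ad$, and let $\xi\in(0,1]$ satisfy $\log(1/\xi)=o(d)$. Let $c^*$ be the least generation cost at accuracy $0.01$ with training budget $e^{d\mathsf R}$. Then*

$$\lim_{d\to\infty}\frac1d\log c^*=\min\{E_{\rm sp}(\mathsf R),E_1\},$$

*where $E_1=\frac1d\log\mathsf Q(1)$ depends only on $A$. The limit is zero if and only if $\mathsf R\ge\frac12\log(1+A)$.*

*Proof.* The function $E_{\rm sp}$ is continuous and nonincreasing, it is positive below capacity, and $E_{\rm sp}(E_1)=E_1$.

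For the upper bound when $\mathsf R>E_1$, use Theorem 6.1 with $\frac1d\log\mathsf Q(n)$ slightly below the smaller of $\mathsf R$ and the capacity. When $\mathsf R\le E_1$, perform the training for $n=1$ inside each generation.

For the lower bound, use Theorem 6.3. Take $n=1$ if $\mathsf R<E_1$. If $\mathsf R\ge E_1$ lies below capacity, take $\frac1d\log\mathsf Q(n)$ slightly above $\mathsf R$. ∎

### 6.3 Exact convolutions

The hard instances of Theorem 6.3 can also be read as exact convolutions whose values are reported with relative error $\xi$. With infinite precision and $\xi=0$, the target is analytic and every component affects every answer. A different construction then gives the tangents of slope $1/k$ to the curve in logarithmic coordinates,

$$\mathsf Q_k(n)=\inf_{e^{-r^2/2}<n'\le N_*}\mathsf Q(n')\,(n/n')^{1/k}.$$

**Theorem 6.6** (Infinite precision). *Let $\xi=0$ and let $k\ge2$ be an integer. Every trained sampler with accuracy $0.01$ satisfies $Q+nc\gtrsim k^{-2}\mathsf Q_k(n)$. Moreover, $\mathrm{Cost}_0(n)\gtrsim k^{-2}\mathsf Q_k(n)$.*

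This matches the upper bounds wherever $1/\alpha$ is an integer. For $d\ge r^4$, formula (3.3) gives $\mathsf Q_2(n)\asymp\sqrt n\,e^{r^2/8}$. For $x\in[0,\frac12]$ we have $\max\{\frac18+\frac x2,x\}\ge\frac49(\frac12+x)^2$. Taking $x=r^{-2}\log n$ and using $\mathrm{Cost}_0(n)\ge n$, we obtain

$$\mathsf Q(n)^{8/9}\lesssim\mathrm{Cost}_0(n)\lesssim\mathsf Q(n),\qquad1\le n\le N_*,\quad d\ge r^4 .$$

We have not closed this gap.

**Remark 6.7** (Stochastic interpolants). By [1, Lemma A.5], the denoising density at time $\tau$ is a Gaussian convolution with known center and ratio $r_\tau=r(1-\tau)/\sqrt{\sigma^2\tau^2+(1-\tau)^2}$. Theorem 6.2, with $\max\{1,r_\tau\}$ in place of $r$, therefore supplies the particles of the velocity estimator of [1] at every $\tau\in(0,1)$. The analysis in [1] needs $\tau>T^*$, which is equivalent to $r_\tau<1$. Its log-Sobolev bound for the initialization then exceeds $e^{8(r^2-1)}$.

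## 7 Conclusions

Training can reduce the cost per particle by an exponential factor, and the sphere-packing curve gives the exact exchange rate up to polynomial factors. The saving is possible because very slow modes are few. A small population can resolve them, after which a larger population needs only short runs.

We have not optimized the polynomial factors. For a single draw in high dimension, the bound of [7] is sharper. Two questions remain: whether $\mathsf Q$ is optimal everywhere for $\xi=0$ with infinite precision, and whether the high-accuracy bound can be attained in running time.

## A Auxiliary Results

Let $\Omega(\kappa)=\mathbb P(\omega_1\ge\kappa)$ and $\kappa_*=r/\sqrt{d+r^2}$.

**Lemma A.1.** *For $0\le\kappa<1$,*

$$(2\pi d)^{-1/2}\le\Omega(\kappa)\,(1-\kappa^2)^{-(d-1)/2}\le\tfrac12 .$$

*In particular, $\Omega(\kappa)\asymp(1-\kappa^2)^{d/2}$ for $0\le\kappa\le\kappa_*$.*

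*Proof.* The density of $\omega_1$ is proportional to $(1-z^2)^{(d-3)/2}$. Substituting $1-z^2=(1-\kappa^2)(1-v^2)$ shows that the middle expression equals $\mathbb E[\omega_1^+/z(\omega_1)]$, where $|v|\le z(v)\le1$. It therefore lies between $\mathbb E\omega_1^+=(2\pi)^{-1/2}/\mathbb E|\Xi|$ and $\frac12$. ∎

Since $t/r\le t/s=s/\rho\le\kappa_*$, the parameters in (3.2) satisfy

$$\Omega(t/r)\asymp1/\mathsf Q(n),\qquad\Omega(t/s)\asymp e^{(s^2-r^2)/2}/n.\tag{A.1}$$

**Lemma A.2.** *Let $\theta_1,\dots,\theta_m$ be i.i.d. uniform on the sphere of radius $r$, with $m\le N_*$. There is $D\lesssim1$ such that, with probability at least $0.99$,*

$$\#\{i:\langle\theta_i,v\rangle\ge z\}\le2m\,\Omega(z/r)+D\quad\text{for all }|v|=1,\ z\in\mathbb R .$$

*Proof.* We use the relative Vapnik–Chervonenkis inequality [18, Theorem 5.1]. For a class of sets with growth function $\mathbb S$, it states that with probability at least $0.99$ the empirical and true probabilities of every set satisfy $\hat P-P\le\sqrt{\hat PD/m}$, where $D=4\log(400\,\mathbb S(2m))$. This implies $\hat P\le2P+D/m$. For half-spaces, $\mathbb S(2m)\le(2m+1)^{d+1}$. ∎

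**Proof of Lemma 3.1.** The parameter $t=\rho-d/\rho$ increases with $s$, and differentiation gives

$$\frac{\mathrm d\log n}{\mathrm dt}=\rho,\qquad\frac{\mathrm d\log\mathsf Q}{\mathrm dt}=\frac{td}{r^2-t^2},\qquad\alpha=\frac{d\,(1-d/\rho^2)}{r^2-t^2}.\tag{A.2}$$

So $\alpha$ increases, with values $0$ at $s=0$ and $1$ at $s=r$. The corresponding values of $\mathsf c$ are $e^{r^2/2}$ and $1$. For $d\ge r^2$, expanding the logarithms gives

$$\log n=s^2-\frac{r^2}2+O(r^4/d),\qquad\log\mathsf Q=\frac{s^4}{2r^2}+O(r^4/d).$$

Eliminating $s$ yields (3.3). ∎

**Proof of Lemma 3.4.** Take a $1/(2\Lambda)$-net of $B(0,r)$ with at most $(1+4r\Lambda)^d$ points. If $|x|\le\Lambda$ and $|y-y'|\le1/(2\Lambda)$, then $\gamma_y(x)\ge\gamma_{y'}(x)/e$. It therefore suffices to construct a cell for each net point $y=|y|v$, where $|v|=1$. Put

$$z_1=\min\{|y|,s^2/r\},\qquad z_2^2=\rho^2-s^4/r^2,\qquad\rho_0^2=z_1^2+z_2^2,\qquad\kappa=z_1/\rho_0 .$$

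Then $\sqrt d\le\rho_0\le\rho\le\Lambda-1$ and $\kappa\le t/r$. Define

$$\Delta_y=\{x:\rho_0\le|x|\le\rho_0+1/\Lambda,\ \langle x,v\rangle\ge\kappa|x|\}.$$

By (A.1), $q(\Delta_y)\ge\Omega(t/r)/\Lambda^2\gtrsim1/\mathsf Q(n)$.

Let $\chi_d$ be the density of $|\Xi|$. Stirling's formula gives $\chi_d(\rho_0)\gtrsim(\rho_0^2/d)^{d/2}e^{-(\rho_0^2-d)/2}$, and Lemma A.1 gives $\Omega(\kappa)\gtrsim(z_2^2/\rho_0^2)^{d/2}$. On $\Delta_y$ we have $\chi_d(|x|)\ge\chi_d(\rho_0)/e$ and $\langle x,y\rangle\ge z_1|y|$. Thus

$$\frac{\gamma_y(x)}{q(x\mid\Delta_y)}=\frac{\Omega(\kappa)}\Lambda\,\chi_d(|x|)\,e^{\langle x,y\rangle-|y|^2/2}\gtrsim\Big(\frac{z_2^2}d\Big)^{d/2}e^{-(z_2^2-d)/2-(|y|-z_1)^2/2}.$$

Now use $0\le|y|-z_1\le r-s^2/r$ and $z_2^2=\rho^2(1-t^2/r^2)$. The right side is at least

$$(\rho^2/d)^{d/2}(1-t^2/r^2)^{d/2}e^{(s^2-r^2)/2}=1/\mathsf c(n).\qquad∎$$

## B Proofs of Section 4

**Proof of Lemma 4.2.** Couple each $X_i$ optimally with a draw from $\pi$. The expected fraction of mismatches is $\mathrm{TV}(\nu,\pi)$, so we may assume $\nu=\pi$.

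*Step 1: Smoothing.* Say that a step refreshes coordinate $i$ if it is an accepted local move in that coordinate or an accepted independence move. If $aq(x)\ge u(x)$, an independence proposal from $x$ is accepted with probability at least $aq(x)/w(x)\ge\frac12$. Otherwise Lemma 2.1 shows that each local proposal is accepted with probability at least $1/(4K)$.

Every step therefore refreshes a given coordinate with conditional probability at least $1/(16dK)$. After $t_0=\lceil16dK\log(d/\delta)\rceil$ steps, all coordinates have been refreshed with probability at least $1-\delta$.

Fix the move types, the chosen coordinates, and one of the at most $2^{t_0}$ acceptance patterns that refresh every coordinate. The endpoint then consists of some coordinates of one proposal from $q$ and of independent proposals from $g\le1$. Hence the law of the endpoint, restricted to full refreshment, has Lebesgue density at most

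$$H_0=2^{t_0}(2\Lambda)^d\max\{1,\|q\|_\infty\}.$$

Let $B$ be the centered ball of radius $\Lambda+\sqrt{d/\delta}$. Outside the support of $q$ we have $\pi\le p_\mu$, so Markov's inequality gives $\pi(B^c)\le\delta$. Also $\pi(B\cap\{\pi<\delta/|B|\})\le\delta$.

Let $P'\le P^{t_0}$ be the kernel restricted to full refreshment and to endpoints in $B\cap\{\pi\ge\delta/|B|\}$. Then $\pi P'$ has mass at least $1-3\delta$. The density of $P'(x,\cdot)$ relative to $\pi$ is at most $H=H_0|B|/\delta$, and $\log H\lesssim\log(1/\delta)$. On $L^2(\pi)$ we thus have $\|P'\|_{\rm op}\le1$ and $\|P'\|_{\rm HS}^2\le H$.

*Step 2: Variance.* Let $T'=T_n-t_0$ and let $h_x$ be the density of $(P'P^{T'})(x,\cdot)$ relative to $\pi$. Split $L^2(\pi)$ into the spectral subspace of Proposition 4.1 and its orthogonal complement. This gives

$$\int\|h_x\|^2_{L^2(\pi)}\,\pi(\mathrm dx)=\|P'P^{T'}\|_{\rm HS}^2\le n+He^{-2\lambda_nT'}\le n+1 .$$

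With $\bar h=\int h_x\,\pi(\mathrm dx)$, independence yields

$$\mathbb E\Big\|\frac1N\sum_ih_{X_i}-\bar h\Big\|_{L^1(\pi)}\le\sqrt{\frac{n+1}N}\le2\delta .$$

Moreover $\bar h\le1$ and $\pi(\bar h)\ge1-3\delta$. Replacing $P'$ by $P^{t_0}$ adds expected mass at most $3\delta$. The expected $L^1$ error is therefore at most $8\delta$, and total variation is half of it. ∎

## C Proofs of Section 5

**Proof of Lemma 5.1.** For $\mathcal S\subseteq\mathcal D$, let $\cup\mathcal S$ be its union and $\mathrm{wt}(\mathcal S)=\sum_{\Delta\in\mathcal S}q(\Delta)$. Put

$$\zeta=\frac\eta{12L},\qquad\eta_l=\frac\eta2+(6l-5)\zeta,\qquad m=\lceil3Q_0\zeta^{-2}\log(4L|\mathcal D|/\beta)\rceil .$$

Start with $V_1=U$. In round $l=1,\dots,L$, draw $m$ fresh points from $q$, with empirical measure $\hat q_l$. Choose $\mathcal S_l\subseteq\mathcal D$ maximizing

$$\hat q_l(V_l\cap\cup\mathcal S)-\eta_l\,\mathrm{wt}(\mathcal S),$$

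and set $V_{l+1}=V_l\setminus\cup\mathcal S_l$. Let $W$ be the union of all chosen cells.

Condition on the earlier rounds. We have $q(V_l\cap\cup\mathcal S)\le\mathrm{wt}(\mathcal S)$ and $\mathrm{wt}(\mathcal S)\ge|\mathcal S|/Q_0$. By Bernstein's inequality, the bound

$$|(\hat q_l-q)(V_l\cap\cup\mathcal S)|\le\zeta\,\mathrm{wt}(\mathcal S)\tag{C.1}$$

fails with probability at most $2\exp(-m\zeta^2|\mathcal S|/(3Q_0))$. There are at most $|\mathcal D|^j$ families of size $j\ge1$. So (C.1) holds for all $l$ and $\mathcal S$ with probability at least $1-\beta$. Assume this event.

Write $w_l=\mathrm{wt}(\mathcal S_l)$. Comparing $\mathcal S_l$ with $\emptyset$, and with $\mathcal S_l\cup\mathcal S$ for an arbitrary $\mathcal S$, gives

$$q(V_l\cap\cup\mathcal S_l)\ge(\eta_l-\zeta)w_l,\qquad q(V_{l+1}\cap\cup\mathcal S)\le(\eta_l+\zeta)\,\mathrm{wt}(\mathcal S)+2\zeta w_l.\tag{C.2}$$

The first inequality shows $w_1\le2q(U)/\eta$. Take $\mathcal S=\mathcal S_{l+1}$ in the second and combine it with the first for round $l+1$. We obtain $4\zeta w_{l+1}\le2\zeta w_l$.

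Hence $q(W)\le\sum_lw_l\le4q(U)/\eta$. Also $w_L\le2^{2-L}/\eta<1/Q_0$, which forces $w_L=0$. The second inequality in (C.2), with $l=L$ and $\mathcal S=\{\Delta\}$, now gives $q(\Delta\cap U\setminus W)\le\eta\,q(\Delta)$. ∎

## D Proofs in Section 6

### D.1 Upper bounds

**Proof of Theorem 6.1.** For $a\ge\bar Z$ we have $q\le2\pi$. Proposition 4.1 with $n=1$ then shows $\mathrm{TV}(qP^{T_1},\pi)\le\delta$.

*Halving search.* Start with $a=2e^{r^2/2}M_0$, which lies in $[\bar Z,4e^{r^2/2}\bar Z]$ by (3.1). Estimate $\pi(u/w)=\bar Z/(\bar Z+a)$ within $1/30$ from independent runs started at $q$. Stop if the estimate exceeds $1/4$, and otherwise halve $a$.

If the estimates are correct, continuing implies $a\ge2\bar Z$ and stopping implies $a\le4\bar Z$. So $a\ge\bar Z$ is maintained, and the search ends within $O(r^2)$ rounds with $a\in[\bar Z,4\bar Z]$. We cap it at that number of rounds. By Hoeffding's inequality, failure probability $\varepsilon/4$ costs $\lesssim\mathsf Q(1)\log(2/\varepsilon)$ steps in total.

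*Accuracy.* Applying Lemma 4.2 conditionally at each stage gives $\mathbb E\,\mathrm{TV}(\nu_J,\pi)\le(4J+1)\delta$. An exact draw from $\pi$ is accepted with probability at least $1/5$, and then has law $p$. Allow $m=\lceil5\log(4/\varepsilon)\rceil$ trials and return $0$ if all fail. With $\delta=\varepsilon/(2m(4J+1))$, the expected error is at most

$$\varepsilon/4+(4/5)^m+m(4J+1)\delta\le\varepsilon .$$

*Cost.* Stage $j$ takes $\lceil2^j/\delta^2\rceil T_{2^{j-1}}\lesssim\mathsf Q(2^{j-1})\delta^{-2}\log(1/\delta)$ steps. Here $2^{j-1}\le n$ and $J\lesssim1$. Generation takes at most $mT_{2^J}$ steps, and $\mathsf c(2^J)\le\mathsf c(n)$. Each step uses at most one new query and $O(d)$ operations. ∎

**Proof of Theorem 6.2.** Assume (5.1), which fails with probability at most $\varepsilon/2$. The stationary probability of $\star$ is at least $(1+2e^{r^2/2})^{-1}$, and that of $\mathbb R^d$ is $\gtrsim1$. Conditioned on $\mathbb R^d$, the stationary law is $p$.

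Choose $m\lesssim\log(2/\varepsilon)$ such that $m$ stationary trials all fail with probability at most $\varepsilon/4$, and return $0$ after $m$ failures. By Proposition 5.3, a run of length $T\lesssim\mathsf c(n)\log(2/\varepsilon)$ from $\star$ is within $\varepsilon/(4m)$ of stationarity. The errors add up to at most $\varepsilon$. ∎

### D.2 Lower bound with positive tolerance

For $|\theta|=r$ let $\mathcal K(\theta)=\{x:\langle x,\theta\rangle>\kappa_*r|x|\}$. The point $\theta+\Xi$ lies in this cone if $\langle\Xi,\theta\rangle\ge0$ and the orthogonal part of $\Xi$ has squared norm below $d$. The median of $\chi^2_{d-1}$ is below $d$, so $\gamma_\theta(\mathcal K(\theta))\ge\frac14$.

Below, algorithms are extended arbitrarily to inadmissible inputs, with the same budget.

**Lemma D.1.** *Suppose that a random function $u$ and random vectors $\theta_1,\dots,\theta_n$ of norm $r$ have the following properties.*

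*(a) With probability at least $0.99$, Assumption 1 holds and $p\ge\frac1{4n}\sum_i\gamma_{\theta_i}$.*

*(b) For each $i$, any algorithm with at most $M$ queries and outputs in total places an output in $\mathcal K(\theta_i)$ with probability at most $0.04$.*

*Then $\mathrm{Cost}_\xi(n)>M$, and every trained sampler with accuracy $0.01$ has $Q+100nc>M$.*

*Proof.* Under the event in (a), $p(\mathcal K(\theta_i))\ge1/(16n)$. A valid batch of $n$ samples thus hits $\mathcal K(\theta_i)$ with probability at least $0.99(1-e^{-1/16}-0.01)>0.04$. This proves the first claim.

For a trained sampler, call $i$ light if $\hat p_S(\mathcal K(\theta_i))<1/(100n)$, and let $\ell$ be the fraction of light indices. The union of the light cones has $\hat p_S$-measure at most $0.01$. Under the event in (a) it has $p$-measure at least $\ell/16$, so the conditional expectation of $\ell$ is at most $0.32$.

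Now train once and generate $100n$ points. Each cone that is not light is hit with probability at least $1-1/e$. The expected fraction of cones hit is at least $0.99\cdot0.68\cdot(1-1/e)>0.04$, which proves the second claim. ∎

**Proof of Theorem 6.3.** We extend the hidden-cap argument of [7] to $n$ components, hidden behind a mixture on a smaller sphere.

Let $\Gamma=(d+r)^{C_0}/\xi$ with $C_0$ large. If $\mathsf c(n)\le\Gamma$, the claims follow from $c\ge1$ and $\mathrm{Cost}_\xi(n)\ge n$. Otherwise $\Gamma<e^{r^2/2}$, so $n'=n/\Gamma$ lies in the range of (3.2). Let $s,t$ be its parameters. By Lemma 3.1,

$$\mathsf Q(n')\ge\mathsf Q(n)/\Gamma\ge n.\tag{D.1}$$

Let the $\theta_i$ be i.i.d. uniform on the sphere of radius $r$, and let $p_s$ be the density of $s\omega+\Xi$. Take a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\psi_i(x)=\psi(\langle x,\theta_i\rangle-t|x|)$ and

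$$u=p_s+\frac1n\sum_i\psi_i\gamma_{\theta_i},\qquad\bar u=p_s+\frac1n\sum_i\gamma_{\theta_i}.$$

Each $\psi_i$ vanishes near the origin, so $u$ is smooth.

*Property (a).* The implied constants in this step do not depend on $C_0$. Assume the event of Lemma A.2. By (A.1) and (D.1), $n\,\Omega(t/r)\lesssim1$. For every unit vector $v$ and $z\le t$, it follows that

$$N_v(z):=\#\{i:\langle\theta_i,v\rangle\ge z\}\lesssim\frac{\Omega(z/r)}{\Omega(t/r)}\lesssim\frac{\Omega(z/s)}{\Omega(t/s)}.$$

For $0\le z\le t$, the last step uses Lemma A.1 and $\frac{r^2-z^2}{r^2-t^2}\le\frac{s^2-z^2}{s^2-t^2}$. For $z<0$, it uses $\Omega(z/s)\ge\frac12$ and $\Omega(t/r)\ge\Omega(t/s)$.

For $x=|x|v\ne0$, the layer-cake formula gives

$$\sum_i(1-\psi_i(x))e^{\langle x,\theta_i\rangle}\le e^2\sum_ie^{|x|\min\{\langle\theta_i,v\rangle,t\}}=e^2\int_{-\infty}^t|x|e^{|x|z}N_v(z)\,\mathrm dz\lesssim\frac{\mathbb Ee^{s|x|\omega_1}}{\Omega(t/s)}.$$

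Multiply by $e^{-r^2/2}\gamma_0(x)$, and note that $p_s(x)=e^{-s^2/2}\gamma_0(x)\,\mathbb Ee^{s|x|\omega_1}$. By (A.1) for $n'$, and by continuity at $x=0$,

$$0\le\bar u-u\lesssim\frac{n'}n\,p_s=\frac{p_s}\Gamma .$$

For large $C_0$ we obtain $u\le\bar u\le(1+\xi)u$. Since $\bar u/2$ has the form $p_\mu$, Assumption 1 holds with $Z=2/(1+\xi)$. Moreover $p\ge\bar u/4$.

*Property (b).* Run the algorithm on $u$ with its $i$-th summand deleted. This run is independent of $\theta_i$. So its queries and outputs meet the cone $\{\langle x,\theta_i\rangle>t|x|\}$ with probability at most $M\Omega(t/r)$.

Outside this cone the deleted summand vanishes with all its derivatives. If the cone is missed, the run therefore coincides with the run on $u$. The cone contains $\mathcal K(\theta_i)$ because $t\le\kappa_*r$. Thus (b) holds with

$$M=0.04/\Omega(t/r)\gtrsim\mathsf Q(n')\gtrsim\xi\,\mathsf Q(n),$$

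and Lemma D.1 completes the proof. ∎

### D.3 Lower bound for exact convolutions

**Proof of Theorem 6.6.** With $C_0$ large, put

$$N=\lfloor(d+r)^{-C_0}\mathsf Q_k(n)\rfloor\le N_*,\qquad M=k^{-2}(d+r)^{-C_0}N .$$

We may assume $M\ge1$, since otherwise the claim is trivial.

Draw $\vartheta_1,\dots,\vartheta_N$ independently and uniformly on the sphere of radius $r$. Let $\theta_i=\vartheta_{I_i}$, with independent uniform indices $I_1,\dots,I_n$. For each $k$-element set $F\subseteq[N]$, let $y_F=\frac1k\sum_{j\in F}\vartheta_j$ and let $G_F$ be an independent standard normal variable. Put $G_*=\sqrt{2\log(400N^k)}$ and $w_F=e^{(|y_F|^2-r^2)/2}$. Define

$$u(x)=\sum_i\gamma_{\theta_i}(x)+\sum_F(G_*+G_F)w_F\gamma_{y_F}(x)=e^{-r^2/2}\gamma_0(x)\Big(\sum_ie^{\langle x,\theta_i\rangle}+\sum_F(G_*+G_F)e^{\langle x,y_F\rangle}\Big).$$

We verify the hypotheses of Lemma D.1.

*Step 1: The background has small mass.* The moment $\mathbb Ew_F$ is Gallager's random coding integral [20] of order $k-1$. Regard (3.2) as defining functions $\tilde n(t)$ and $\tilde{\mathsf Q}(t)$ for all $0\le t<r$. The identities (A.2) remain valid. From $t|x|\le t|x|^2/(2\rho)+t\rho/2$ and $1-t/\rho=d/\rho^2$ we get

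$$e^{-r^2/2}\,\mathbb Ee^{t|\Xi|}\le\tilde n(t).$$

We have $\mathbb Ew_F=e^{-r^2/2}\,\mathbb E_\Xi(\mathbb E_\omega e^{r\omega_1|\Xi|/k})^k$. Minkowski's inequality, (A.2) and Lemma A.1 then give

$$(\mathbb Ew_F)^{1/k}\le\mathbb E\,\tilde n(r\omega_1^+)^{1/k}=\tilde n(0)^{1/k}+\int_0^r\frac\rho k\,\tilde n(t)^{1/k}\,\Omega(t/r)\,\mathrm dt\lesssim\sup_{0\le t<r}\frac{\tilde n(t)^{1/k}}{\tilde{\mathsf Q}(t)}.$$

The last step uses $\rho\le r+\sqrt d$ and $\int_0^r(1-t^2/r^2)^{-1/2}\mathrm dt=\pi r/2$. The supremum is attained where $\alpha=1/k$, hence at some $s\le r$. It equals $n^{1/k}/\mathsf Q_k(n)$.

Since $G_*^{1/k}\lesssim1$, a large $C_0$ ensures $400\,G_*N^k\,\mathbb Ew_F\le n$. Markov's inequality and a Gaussian union bound show that, with probability at least $0.99$,

$$\max_F|G_F|\le G_*,\qquad2G_*\sum_Fw_F\le n .$$

On this event $u$ is a mixture with nonnegative weights, centers in $B(0,r)$ and mass at most $2n$. This proves (a).

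*Step 2: Most candidates are masked.* By symmetry it suffices to prove (b) for $i=1$. Condition on the $\vartheta_j$, on $I_2,\dots,I_n$, and on the randomness of the algorithm. A query at $x$ then reveals exactly the $d+1$ numbers

$$\sum_FG_Ff(y_F)+f(\vartheta_{I_1}),\qquad f(y)\in\{e^{\langle x,y\rangle},\,y_1e^{\langle x,y\rangle},\dots,y_de^{\langle x,y\rangle}\}.\tag{D.2}$$

The span $V$ of these functions over all queries is translation invariant, and $\dim V\le(d+1)M$. Call $j\in[N]$ *masked* if there is a vector $b$ with

$$\|b\|_2\le0.01,\qquad f(\vartheta_j)=\sum_Fb_Ff(y_F)\quad\text{for all }f\in V.\tag{D.3}$$

We claim that, for every such $V$, at most $0.005N$ indices are unmasked. The argument combines leverage scores with translation invariance, as is done for exponential sums in [19].

Choose uniformly an index $j$ and disjoint sets $J_1,\dots,J_k\subseteq[N]\setminus\{j\}$ of size $\lfloor(N-1)/k\rfloor$. Fix $l$, and let $\Pi$ be the orthogonal projection onto

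$$\big\{(f(\vartheta_i/k))_{i\in J_l\cup\{j\}}:f\in V\big\}.$$

By exchangeability, $\mathbb E\,\Pi_{jj}\le k\dim V/N$. If $\Pi_{jj}<1$, the coefficients $b_i^{(l)}=\Pi_{ji}/(1-\Pi_{jj})$ satisfy

$$f(\vartheta_j/k)=\sum_{i\in J_l}b^{(l)}_if(\vartheta_i/k)\quad(f\in V),\qquad\|b^{(l)}\|_2^2=\frac{\Pi_{jj}}{1-\Pi_{jj}}.$$

By Markov's inequality, all $k$ vectors exist and have norm at most $0.01$, except with probability $2\cdot10^4k^2\dim V/N\le0.005$.

Write $\vartheta_j$ as a sum of $k$ copies of $\vartheta_j/k$. Translation invariance lets us replace the copies one at a time:

$$f(\vartheta_j)=\sum_{i_1\in J_1,\dots,i_k\in J_k}b^{(1)}_{i_1}\cdots b^{(k)}_{i_k}\,f(y_{\{i_1,\dots,i_k\}}).$$

Different tuples give different sets, so the coefficient vector has norm $\prod_l\|b^{(l)}\|_2\le0.01$. This proves the claim.

*Step 3: Adaptivity.* Let $\mathbb P_j$ be the law of the transcript when $I_1=j$. Let $\mathbb P_0$ be its law when the last term of (D.2) is omitted. List the scalar measurements as $f_1,f_2,\dots$ and put $v_l=(f_l(y_F))_F$.

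Stop just before answer $l$ if (D.3), imposed only on $f_1,\dots,f_l$, has no solution. This decision depends only on earlier answers, and stopping implies that $j$ is unmasked.

Consider a step before stopping. If $v_l$ is a linear combination of earlier vectors, the answer is the same combination of earlier answers under both laws. Otherwise let $\bar v_l$ be the normalized Gram–Schmidt residual of $v_l$. Given the past, the correspondingly normalized answer has law $\mathcal N(0,1)$ under $\mathbb P_0$ and $\mathcal N(\langle b,\bar v_l\rangle,1)$ under $\mathbb P_j$. The shift is the same for every solution $b$ at this or a later step.

By Bessel's inequality the squared shifts sum to at most $10^{-4}$. The chain rule for relative entropy and Pinsker's inequality bound the total variation distance between the stopped transcripts by $0.005$. Hence, if $E_j$ is the event that an output lies in $\mathcal K(\vartheta_j)$,

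$$\mathbb P_j(E_j)\le\mathbb P_0(E_j)+\mathbb P_0(j\text{ is unmasked})+0.005 .$$

Finally, $N\Omega(\kappa_*)\lesssim1$. By Lemma A.2, outside an event of probability $0.01$ every point lies in $\lesssim1$ of the cones $\mathcal K(\vartheta_j)$. For large $C_0$ this gives $\frac1N\sum_j\mathbb P_0(E_j)\le0.01$.

Averaging over $j$, an output lies in $\mathcal K(\theta_1)$ with probability at most $0.01+0.01+0.005+0.005<0.04$. This proves (b), and Lemma D.1 completes the proof. ∎
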